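\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The price of diagonal weights in hybrid least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid least squares approximates a noisy function in an $n$-dimensional space by choosing sample points, allocating repeated evaluations to them, and solving a diagonally weighted least-squares problem. Existing versions offer either a constant multiple of the best approximation error or a nearly $A$-optimal variance. We ask how much can be gained by tuning the points, the allocation and the weights. We construct problems on which a simple linear algorithm has approximation factor $2$ and, up to a constant, the $A$-optimal variance, while every hybrid scheme with a bounded approximation factor has a noise term that is larger by a factor of order $n$. More generally, if the approximation factor may be $t$ times that of a competitor, the worst-case loss in the noise term is of order $n/t$. It is of order $n/t^2$, up to logarithms, when the competitor's factor is bounded. The matching upper bounds hold for every approximation space and against all adaptive nonlinear algorithms. As a consequence, the minimax risk of the best weighted least-squares scheme exceeds the unrestricted minimax risk by a factor of order $\sqrt n$ in the worst case, and of order $n^{1/3}$, up to a logarithm, in the bounded regime.
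\end{abstract}

\section{Introduction}\label{sec:intro}

Weighted least squares is the standard way to build a linear surrogate from point evaluations, and two optimality results support this choice. Without noise, suitable random points and weights recover any function up to a constant multiple of its best approximation error, from a nearly minimal number of evaluations \cite{CM,CP,DC}. With noise but without approximation error, inverse-variance weights are optimal by the Gauss--Markov theorem, and what remains is a problem of experimental design \cite{Puk}.

In stochastic simulation both errors are present. For this setting, Adcock, Hientzsch, Narayan and Xu \cite{AHNX} introduced hybrid least squares, which follows Christoffel sampling by an optimized allocation of repeated evaluations. They analyze two versions, one in the spirit of each result above. It is natural to hope that some intermediate choice of points, allocation and weights is always optimal up to constants. We show that this is false, and we determine the size of the loss.

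\subsection{Problem setup}

A \emph{problem} consists of a probability space $(\Omega,\mu)$, an $n$-dimensional space $V_n\subset L^2_\mu$ with orthonormal basis $v=(v_1,\dots,v_n)^\top$, and a known noise level $\sigma\in L^2_\mu$ with $\sigma>0$. A target $f$ is any square-integrable function defined at every point of $\Omega$. We write $f^*$ for its projection onto $V_n$ and set $\OPT=\|f-f^*\|^2$, where $\|\cdot\|$ is the $L^2_\mu$ norm. An evaluation at $x$ returns $f(x)+\sigma(x)\varepsilon$, with a fresh standard normal variable $\varepsilon$.

An \emph{algorithm} with budget $L$ makes at most $L$ evaluations and returns some $\wh f\in V_n$. It may be randomized, adaptive and nonlinear. We call it \emph{$(K,N)$-accurate} if
\begin{equation}\label{eq:acc}
\E\|\wh f-f\|^2\le K\cdot\OPT+N\qquad\text{for every target } f,
\end{equation}
and we refer to $K$ as the approximation factor and to $N$ as the noise term.

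\begin{definition}\label{def:hybrid}
A \emph{hybrid scheme} with budget $L$ selects points $x_1,\dots,x_m$, positive integers $L_i$ with $\sum_iL_i\le L$, and weights $w_i\ge0$ such that $\sum_iw_iv(x_i)v(x_i)^\top$ is invertible. These data, called the design, may have any joint distribution that does not depend on $f$, and they are independent of the noise. The scheme computes the average $\bar y_i$ of $L_i$ evaluations at $x_i$ and returns
\[
\wh f=\argmin_{g\in V_n}\sum_{i\in[m]}w_i\,(g(x_i)-\bar y_i)^2 .
\]
\end{definition}

This class contains ordinary, importance-weighted and inverse-variance-weighted least squares, with any sampling rule and any number of points. It also allows designs computed from the sample variances of a separate pilot run, since their law does not depend on $f$. In this language, and ignoring the rounding of the $L_i$, the main result of \cite{AHNX} reads as follows. Let $\Phi_n=\sum_iv_i^2$.

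\begin{theorem}[{\cite[Theorem 5.1]{AHNX}}]\label{thm:source}
Draw $m\gtrsim n\log n$ points from $n^{-1}\Phi_n\dd\mu$, conditioned on the weighted design matrix having singular values in $[0.9,1.1]$. Then Neyman allocation with Christoffel weights is $(K,N)$-accurate with
\begin{equation}\label{eq:hls1}
K\lesssim1,\qquad N\lesssim\frac1L\Big(\big\|\sigma\sqrt{\Phi_n}\big\|_{L^1_\mu}^2+\frac nm\|\sigma\|^2\Big).
\end{equation}
For $0<\delta\le 1/m$, let $H_\delta$ be the $A$-optimal variance on these points among allocations with $L_i\ge\delta L$. The corresponding allocation with inverse-variance weights is $(K,N)$-accurate with
\begin{equation}\label{eq:hls2}
K\lesssim J_n/\delta,\qquad N\lesssim\E H_\delta,\qquad\text{where } J_n=\frac{\sup\sigma^2/\Phi_n}{\inf\sigma^2/\Phi_n}.
\end{equation}
\end{theorem}

The second scheme buys a smaller variance with a larger approximation factor. The choice of $\delta$, and of the best weight matrix in the presence of approximation error, is left open in \cite{AHNX}. Our question is how close any choice of design can come to the best pairs $(K,N)$.

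The closest earlier work is on robust experimental design, which minimizes the largest risk over $\{f:\OPT\le\eta\}$ and goes back to Huber \cite{Hub}. Wiens \cite{W98} optimizes designs and weights jointly, and Azriel \cite{Az} finds asymptotically minimax random designs; both work within weighted least squares. Wiens \cite{W25} also allows nondiagonal weight matrices. He shows that they can improve on ordinary least squares for a fixed design, and he finds numerically, for polynomials of degree at most three, that the gain is zero or marginal once the design is optimized. Our examples show that in high dimension the gain can be a power of $n$, even against the best design with the best diagonal weights. A limitation of reweighting in a different model, transfer classification, appears in \cite{CF}. We are not aware of an earlier dimension-dependent lower bound that covers all the schemes of Definition~\ref{def:hybrid}.

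\subsection{Contributions}

Suppose that some algorithm is $(K,N)$-accurate, and allow a hybrid scheme with the same budget an approximation factor of order $tK$.
\begin{itemize}
\item We give an explicit problem, for any $K\ge4t$, on which the noise term of every such scheme is at least of order $(n/t)N$. We give a second problem, for any $K\ge2$, on which it is at least of order $nN/(t^2\log^3(2t))$ (Theorem~\ref{thm:lower}). In both, $N$ is within a constant factor of the $A$-optimal variance. Thus the advantages of \eqref{eq:hls1} and \eqref{eq:hls2} can be available simultaneously and still be out of reach of diagonal weights.
\item We prove that these rates are the right ones. On every problem, a hybrid scheme with $O(n\log n)$ points attains a noise term of order $\min\{1+n/t,\,K(1+n/t^2)\}N$ (Theorem~\ref{thm:upper}). The second rate is attained by weighting with regularized inverse standard deviations in place of inverse variances. No condition number of the noise appears.
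\item We deduce that weighted least squares with an optimal design is minimax up to a factor of order $\sqrt n$, and that this order is attained. When the minimax risk is comparable to the approximation error, the worst factor is of order between $n^{1/3}/\log n$ and $n^{1/3}$ (Corollary~\ref{cor:minimax}).
\end{itemize}

\subsection{Organization}

Section~\ref{sec:idea} describes the obstruction informally. Section~\ref{sec:lower} constructs the examples, and Section~\ref{sec:upper} gives the matching schemes and the minimax consequences. The longer proofs are in the appendices.

\subsection{Notation}

We write $[m]=\{1,\dots,m\}$ and denote the coordinate vectors by $e_l$. For vectors, $|\cdot|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\preceq$ is the Loewner order. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

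\section{Weighting points and weighting directions}\label{sec:idea}

Suppose that each of $n$ coefficients can be measured with two instruments. The first is quiet but may have a small offset, common to all coefficients. The second is loud but has no offset. Suppose also that the norm gives great importance to the mean of the coefficients. One should then take the mean from the loud instrument, paying for noise in only one direction, and take the other $n-1$ directions from the quiet one.

Diagonal weights decide how far to trust each point, and that decision applies to all directions at once. To remove the offset from the mean, they must trust the loud instrument for most coefficients, and so they admit its noise in most directions. This is the mechanism of our first example.

In that example the competitor has a large approximation factor. To obtain a bounded factor, the two instruments must measure different linear combinations of the coefficients. Uneven weights then become a real threat: a few heavily weighted points may determine the mean on their own. Our second example prevents this by mixing the coefficients with a random matrix and replacing the mean by a subspace of logarithmic dimension.

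\section{Lower bounds for hybrid schemes}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $L\ge2n$, and assume one of the following:
\begin{enumerate}
\item[(a)] $1\le t\le n$, $K\ge4t$, and $\Delta=n/t$;
\item[(b)] $1\le t\le c\sqrt n$, $K\ge2$, and $\Delta=n/(t^2\log^3(2t))$.
\end{enumerate}
Then there are a problem with $\dim V_n=n$ and $|\Omega|=3n$, and a number $N>0$, such that, with budget $L$:
\begin{enumerate}
\item[(i)] a deterministic linear algorithm using $2n$ points is $(K,N)$-accurate;
\item[(ii)] every hybrid scheme has $\E\|\wh f-f\|^2\ge N/32$ for every $f$, so that $N$ is at most $32$ times the $A$-optimal variance;
\item[(iii)] for every hybrid scheme and every $\eta>0$, some target with $\OPT\le\eta$ satisfies
\[
\E\|\wh f-f\|^2\ge c\min\{tK\eta,\ \Delta N\}.
\]
\end{enumerate}
In particular, every $(K',N')$-accurate hybrid scheme has $K'\ge ctK/2$ or $N'\ge c\Delta N/2$.
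\end{theorem}

For instance, fix any constant $K'$, and take $K=2$ and a large constant $t$ in (b). For large $n$, every hybrid scheme with approximation factor $K'$ then has a noise term of order at least $nN$, with a constant depending only on $K'$.

\subsection{A family of test problems}

Let $\Omega$ be the disjoint union of three copies $\Omega_1,\Omega_2,\Omega_3$ of $[n]$, so that a function is a triple of vectors in $\R^n$. We compute with the counting measure. Passing to the uniform probability measure divides $\OPT$, $\eta$, $N$ and all squared errors by $3n$, which does not affect the theorem.

Fix $d\in[n]$. Let the columns of $E\in\R^{n\times d}$ be the normalized indicators of $d$ disjoint sets of size $\lfloor n/d\rfloor$. Then
\begin{equation}\label{eq:flat}
E^\top E=I,\qquad |E^\top e_i|^2\le 2d/n\quad(i\in[n]).
\end{equation}
Put $\Pi=EE^\top$, $\Pi^\perp=I-\Pi$ and $\kappa=K/4$, where $K\ge2$. Choose $U\in\R^{n\times n}$ and $a,b>0$ with
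\begin{equation}\label{eq:param}
\|U\|_2\le1,\qquad a^2\le\min\{1,\kappa\},\qquad b^2\le\min\{n/d,\kappa\},
\end{equation}
and define
\[
A=a\Pi+\Pi^\perp,\qquad B=\Pi+b\,\Pi^\perp U\Pi^\perp,\qquad
V_n=\{g_\alpha=(A\alpha,\,B\alpha,\,\sqrt\kappa\,\alpha):\alpha\in\R^n\}.
\]
Note that $\|A\|_2\le1$, $\|B\|_2\le\max\{1,b\}$ and
\begin{equation}\label{eq:norm}
\|g_\alpha\|^2\le(1+2\kappa)|\alpha|^2\le K|\alpha|^2 .
\end{equation}
The noise level $\sigma$ equals $\sqrt{d/n}$ on $\Omega_1$, $1$ on $\Omega_2$, and $n\sqrt\kappa$ on $\Omega_3$. Thus $\Omega_1$ is the quiet instrument, $\Omega_2$ is the loud one, and $\Omega_3$ serves to shape the norm. Finally, set
\[
N=8Knd/L=32\kappa nd/L .
\]

\begin{lemma}\label{lem:bench}
Let $L\ge2n$. Evaluate each point of $\Omega_1\cup\Omega_2$ exactly $\lfloor L/(2n)\rfloor$ times, and let $\bar y^{(1)},\bar y^{(2)}\in\R^n$ be the vectors of averages. The algorithm that returns $g_{\wh\alpha}$, where $\wh\alpha=\Pi^\perp\bar y^{(1)}+\Pi\bar y^{(2)}$, is $(K,N)$-accurate.
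\end{lemma}

\begin{proof}
Let $\mathcal Tf$ be the output in the absence of noise. Since $\Pi^\perp A+\Pi B=I$, the map $\mathcal T$ is a projection onto $V_n$, and $\|\mathcal T\|_2^2\le K$ by \eqref{eq:norm}. A projection other than $0$ and $I$ satisfies $\|I-\mathcal T\|_2=\|\mathcal T\|_2$ \cite{Szy}. Hence $\|f-\mathcal Tf\|^2=\|(I-\mathcal T)(f-f^*)\|^2\le K\cdot\OPT$. Each point receives at least $L/(4n)$ evaluations, so
\[
\tr\Cov[\wh\alpha]\le\frac{4n}L\Big((n-d)\frac dn+d\Big)\le\frac{8nd}L .
\]
The bias--variance decomposition and \eqref{eq:norm} complete the proof.
\end{proof}

This algorithm is itself a least-squares method, with the nondiagonal weight matrix $\diag(\Pi^\perp,\Pi)$. That matrix differs from a diagonal one by a matrix of rank $2d$.

We now isolate the property that defeats diagonal weights. Let $W_1,W_2$ be nonnegative diagonal matrices for which $G_0=A^\top W_1A+B^\top W_2B$ is invertible, and put
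\[
Y_1=G_0^{-1}A^\top W_1,\qquad Y_2=G_0^{-1}B^\top W_2 .
\]

\begin{definition}
Let $0<\ell\le n$. The pair $(A,B)$ is \emph{$\ell$-rigid} if, for all such $W_1,W_2$,
\begin{equation}\label{eq:rigid}
\tr(BY_2)\ge\ell\qquad\text{or}\qquad\|aY_1E\|_F^2\ge d/64 .
\end{equation}
\end{definition}

The first alternative says that the loud points have large total leverage. The second says that an offset on the quiet points is amplified by a factor of order $1/a$. By continuity, it suffices to check \eqref{eq:rigid} for strictly positive weights. The next lemma is proved in Appendix~\ref{app:reduce}.

\begin{lemma}\label{lem:reduce}
On these problems, every hybrid scheme with budget $L$ has $\E\|\wh f-f\|^2\ge N/32$ for every $f$. If $(A,B)$ is $\ell$-rigid, then for every $\eta>0$ at least one of the targets $f_l=(\sqrt\eta\,Ee_l,0,0)$, $l\in[d]$, satisfies
\begin{equation}\label{eq:reduce}
\E\|\wh f-f_l\|^2\ge\min\Big\{\frac{K\eta}{1024\,a^2},\ \frac{\ell^2N}{128\,nd\max\{1,b^2\}}\Big\}.
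\end{equation}
\end{lemma}

\subsection{Two rigid pairs}

The first pair formalizes the example of Section~\ref{sec:idea}.

\begin{lemma}\label{lem:explicit}
If $d=1$, $U=I$ and $b=1/a$, then $(A,B)$ is $(n/2)$-rigid.
\end{lemma}

\begin{proof}
Here $B=bA$, so $G_0=A^\top(W_1+b^2W_2)A$. With the diagonal matrix $D=b^2W_2(W_1+b^2W_2)^{-1}$, we obtain $BY_2=D$ and $Y_1=A^{-1}(I-D)$. Every entry of $E$ equals $n^{-1/2}$, and $aE^\top A^{-1}=E^\top$. Therefore $aE^\top Y_1E=1-\tr(D)/n$. Either $\tr D\ge n/2$ or $|aY_1E|\ge1/2$.
\end{proof}

The constraint $b^2\le\kappa$ forces $K\ge4/a^2$ for this pair. The second pair has a constant value of $b$, and so it allows $K=2$. Its construction is in Appendix~\ref{app:random}.

\begin{lemma}\label{lem:random}
Let $0<a\le1/4$, $b=1/2$ and $d=2\lceil128\log(8e/a^2)\rceil$. There is an absolute constant $C_1$ such that, if $a^2n\ge C_1d^2$, then some $U$ with $\|U\|_2\le1$ makes $(A,B)$ $\ell$-rigid with $\ell\gtrsim a^2n/d$.
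\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In case (a), use Lemma~\ref{lem:explicit} with $a^{-2}=b^2=t$. In case (b), use Lemma~\ref{lem:random} with $a^{-2}=16t$. There $d\asymp\log(2t)$, so $a^2n\ge C_1d^2$ follows from $n\ge t^2/c^2$ when $c$ is small. In both cases \eqref{eq:param} holds, $a^{-2}\ge t$, and $\ell^2/(nd\max\{1,b^2\})\gtrsim\Delta$. The targets $f_l$ have $\OPT\le\|f_l\|^2=\eta$. Statements (i)--(iii) thus follow from Lemmas~\ref{lem:bench} and~\ref{lem:reduce}. For the last assertion take $\eta=\Delta N/(tK)$ in (iii), which gives $K'/(tK)+N'/(\Delta N)\ge c$.
\end{proof}

\begin{remark}\label{rem:homo}
The same examples exist with constant noise level. Divide all functions and observations by $\sigma$, and replace $\mu$ by the probability measure proportional to $\sigma^2\mu$. This multiplies all squared norms by one constant and maps hybrid schemes bijectively to hybrid schemes.
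\end{remark}

\begin{remark}
In case (a) there is only one target $f_1$, and the proof of \eqref{eq:reduce} is conditional on the design. The bound therefore holds even if the design is chosen with full knowledge of the target, provided that it is independent of the noise in the fitted data.
\end{remark}

\section{Matching schemes and error bounds}\label{sec:upper}

To compete with an arbitrary algorithm, we first extract from it a kernel that reproduces $V_n$. The lemma below is in the tradition of results on the near-optimality of linear estimators \cite{SY,Don}. Its proof, in Appendix~\ref{app:kernel}, combines duality with the argument behind the multivariate van Trees inequality \cite{GL}.

\begin{lemma}\label{lem:kernel}
Let $K\ge1$ and $N>0$. Suppose that an algorithm with budget $L$ satisfies
\begin{equation}\label{eq:ball}
\E\|\wh f-f\|^2\le2N\qquad\text{whenever }\OPT\le N/K,
\end{equation}
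as every $(K,N)$-accurate algorithm does. Then some $\psi\in L^2_\mu(\Omega;\R^n)$ satisfies
\begin{equation}\label{eq:psi}
\int\psi v^\top\dd\mu=I,\qquad\int\psi\psi^\top\dd\mu\preceq64K\,I,\qquad\Big(\int\sigma|\psi|\dd\mu\Big)^2\le64NL .
\end{equation}
\end{lemma}

The conditions \eqref{eq:psi} are convex in $\psi$ and involve neither $f$ nor the competing algorithm. Any solution yields a hybrid scheme as follows.

\begin{algo}\label{alg}
The input is a solution $\psi$ of \eqref{eq:psi}, a number $t\ge1$, and an exponent $\beta\in\{1,1/2\}$.
\begin{enumerate}
\item Define an allocation density, a normalized variance and a weight function by
\[
p=\frac12\Big(1+\frac{\sigma|\psi|}{\int\sigma|\psi|\dd\mu}\Big),\qquad
s=\frac{K\sigma^2}{2NL\,p},\qquad
\omega=\frac1{t^{-1}+s^\beta}.
\]
\item Put $G=\int\omega vv^\top\dd\mu$ and $\rho=(\omega\,v^\top G^{-1}v+|v|^2)/(2n)$.
\item Draw $m=\lceil16n\log(8n)\rceil$ independent points $x_i$ from $\rho\dd\mu$. Put $\lambda_i=1/(m\rho(x_i))$ and $\wh\mu=\sum_i\lambda_i\delta_{x_i}$. Repeat the draw until
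\begin{equation}\label{eq:event}
\wh G:=\int\omega vv^\top\dd\wh\mu\succeq\tfrac12G,\qquad\int vv^\top\dd\wh\mu\preceq2I,\qquad\int p\dd\wh\mu\le4 .
\end{equation}
\item Run the hybrid scheme with $L_i=\lceil L\lambda_ip(x_i)/8\rceil$ and $w_i=\lambda_i\omega(x_i)$.
\end{enumerate}
\end{algo}

Steps 2 and 3 are Christoffel sampling \cite{CM} for the two measures $\omega\mu$ and $\mu$, with redrawing as in \cite{HNP}. The allocation adapts the Neyman allocation of \cite{AHNX}, with $|\psi|$ in place of $\sqrt{\Phi_n}$. For $\beta=1$, the weights are regularized inverse variances, of the kind studied for misspecified regression in \cite{Long}. Tempering weights by a power is familiar from covariate shift \cite{Shi}.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:ball}, and let $L\ge2m$ and $t\ge1$. Then Algorithm~\ref{alg} is a hybrid scheme with budget $L$, and for every target
\[
\E\|\wh f-f\|^2\lesssim tK\cdot\OPT+
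\begin{cases}
(1+n/t)\,N,&\beta=1,\\
K(1+n/t^2)\,N,&\beta=1/2.
\end{cases}
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\paragraph{Sharpness.}
The case $\beta=1$ matches Theorem~\ref{thm:lower}(a) up to constants. For fixed $K\ge2$, the case $\beta=1/2$ matches Theorem~\ref{thm:lower}(b) up to $\log^3(2t)$.

\paragraph{Comparison with Theorem~\ref{thm:source}.}
The losses in Theorem~\ref{thm:upper} for $\beta=1$ depend only on $n$ and $t$. The bounds \eqref{eq:hls1} and \eqref{eq:hls2} have no such property, even for $n=1$. Let $\mu$ be uniform on two points with noise levels $\epsilon<1$ and $1$, and let $V_1$ consist of the constants. Averaging at the quiet point is $(2,\epsilon^2/L)$-accurate, whereas the noise term in \eqref{eq:hls1} is of order $1/L$ and $J_1=\epsilon^{-2}$ in \eqref{eq:hls2}.

\paragraph{Minimax risk.}
Assume $V_n\ne L^2_\mu$. For $\eta>0$, let
\[
\mathcal R(\eta)=\inf\ \sup_{\OPT\le\eta}\E\|\wh f-f\|^2,
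\]
where the infimum is over all algorithms with budget $L$. Define $\mathcal R_{\rm LS}(\eta)$ in the same way, with the infimum over hybrid schemes. Note that $\eta\le\mathcal R(\eta)\le\mathcal R_{\rm LS}(\eta)$.

\begin{corollary}\label{cor:minimax}
Let $L\ge2\lceil16n\log(8n)\rceil$. For every problem and every $\eta>0$,
\[
\mathcal R_{\rm LS}(\eta)\lesssim\min\Big\{\sqrt n,\ \Big(\frac{n\,\mathcal R(\eta)}\eta\Big)^{1/3}\Big\}\,\mathcal R(\eta).
\]
Conversely, for all large $n$ there are a problem and a level $\eta$ with $\mathcal R_{\rm LS}(\eta)\gtrsim\sqrt n\,\mathcal R(\eta)$. There are also a problem and a level $\eta$ with $\mathcal R(\eta)\le3\eta$ and $\mathcal R_{\rm LS}(\eta)\gtrsim(n^{1/3}/\log n)\,\mathcal R(\eta)$.
\end{corollary}

\begin{proof}
We may assume that $\mathcal R(\eta)$ is finite. Then \eqref{eq:ball} holds with $N=\mathcal R(\eta)$ and $K=N/\eta$. If $K\ge\sqrt n$, apply Theorem~\ref{thm:upper} with $\beta=1$ and $t=\sqrt n$. Otherwise apply it with $\beta=1/2$ and $t=(nK)^{1/3}\ge K$. For the first lower bound, use Theorem~\ref{thm:lower}(a) with $t=\sqrt n$, $K=4t$ and $\eta=N/K$. For the second, use Theorem~\ref{thm:lower}(b) with $t=n^{1/3}/\log n$, $K=2$ and $\eta=N$. In both cases $\Delta\ge t$ and $\mathcal R(\eta)\le3N$.
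\end{proof}

\section{Conclusion}

When noise and approximation error are both present, tuning the points, the allocation and the diagonal weights brings hybrid least squares within a power of $n$ of the optimum, and in general no closer. The exponent is $1/2$ over all problems and $1/3$ when the minimax risk is comparable to the approximation error. In our examples, a correction of the weight matrix of rank $2$, or of rank $O(\log n)$, already achieves what no diagonal matrix can.

We have not determined whether the logarithm in Theorem~\ref{thm:lower}(b) is necessary, nor the exact dependence on $K$ in the intermediate range $1\ll K\ll t$. The lower bounds concern specially constructed spaces, and they do not cover weights computed from the same responses that are being fitted. It would be interesting to know the size of the loss for multivariate polynomial spaces.

\appendix

\section{Lower bounds for hybrid schemes}

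\subsection{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}

We condition on the design. Write $g_\alpha(x)=\phi(x)^\top\alpha$ and $\wh f=g_{\wh\alpha}$. Let $W_1,W_2,W_3$ be the diagonal matrices recording the total weight placed on each point of $\Omega_1,\Omega_2,\Omega_3$. The Gram matrix is $G=G_0+\kappa W_3$, where $G_0=A^\top W_1A+B^\top W_2B$. The mean of $\wh\alpha$ is $Xf$, where
\[
X=(X_1,X_2,X_3)=G^{-1}\big(A^\top W_1,\ B^\top W_2,\ \sqrt\kappa\,W_3\big).
\]
Denote by $X(x)$ the column of $X$ indexed by $x\in\Omega$. By the Cauchy--Schwarz inequality and $\sum_iL_i\le L$,
\begin{equation}\label{eq:var}
\tr\Cov[\wh\alpha]=\sum_{i\in[m]}\frac{\sigma^2(x_i)\,|w_iG^{-1}\phi(x_i)|^2}{L_i}\ge\frac{\nu^2}L,
\qquad \nu:=\sum_{x\in\Omega}\sigma(x)|X(x)| .
\end{equation}
By \eqref{eq:param} and the choice of $\sigma$, we have $|\phi(x)|\le\sqrt{n/d}\,\sigma(x)$ for all $x$. Since $\sum_xX(x)\phi(x)^\top=I$, taking traces gives $n\le\sqrt{n/d}\,\nu$. The expected squared error on $\Omega_3$ is at least $\kappa\tr\Cov[\wh\alpha]\ge\kappa nd/L=N/32$. This proves the first claim.

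The targets $f_l$ vanish on $\Omega_3$, so $\|\wh f-f_l\|^2\ge\kappa|\wh\alpha|^2$. Hence
\begin{equation}\label{eq:avg}
\frac1d\sum_{l\in[d]}\E\|\wh f-f_l\|^2\ge\frac{\kappa\eta}d\|X_1E\|_F^2+\frac{\kappa\nu^2}L .
\end{equation}
We claim that
\begin{equation}\label{eq:dich}
\|X_1E\|_F^2\ge\frac d{256a^2}\qquad\text{or}\qquad\nu\ge\frac\ell{2\max\{1,b\}} .
\end{equation}
Put $Z=\kappa G^{-1}W_3=\sqrt\kappa X_3$. If $\|Z\|_2>1/2$, then $\nu\ge n\sqrt\kappa\,\|X_3\|_2>n/2$, and \eqref{eq:dich} holds. Otherwise $G_0=G(I-Z)$ is invertible and $X_q=(I-Z)Y_q$ for $q=1,2$. Thus $|X_qu|\ge|Y_qu|/2$ for every $u$. It follows that $\|X_1E\|_F\ge\|Y_1E\|_F/2$ and
\[
\tr(BY_2)\le\|B\|_2\sum_{i\in[n]}|Y_2e_i|\le2\max\{1,b\}\,\nu .
\]
Now \eqref{eq:dich} follows from \eqref{eq:rigid}.

Insert \eqref{eq:dich} into \eqref{eq:avg}, and use $\kappa=K/4$ and $\kappa/L=N/(32nd)$. This bounds the average over $l$ from below by the right side of \eqref{eq:reduce}, for every design. Taking the expectation over the design and then the worst $l$ finishes the proof.

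\subsection{Proof of Lemma~\ref{lem:random}}\label{app:random}

For $T\subset\R^n$, let $\mathsf w(T)=\E\sup_{u\in T}\langle g,u\rangle$, where $g$ is a standard Gaussian vector. We use three standard facts.
\begin{enumerate}
\item[(F1)] If $T$ is a closed subset of the unit sphere and $\Xi$ is a $q\times n$ standard Gaussian matrix, then $\E\min_{u\in T}|\Xi u|\ge\sqrt{q-1}-\mathsf w(T)$ \cite{Gor}.
\item[(F2)] For $1\le s\le n$, the set $T=\{u:|u|\le1,\ \|u\|_1^2\le s\}$ has $\mathsf w(T)^2\lesssim s\log(2n/s)$ \cite{PV}.
\item[(F3)] A $1$-Lipschitz function of a standard Gaussian vector falls below its mean by more than $u$ with probability at most $e^{-u^2/2}$. An $n\times n$ standard Gaussian matrix has spectral norm above $3\sqrt n$ with probability at most $e^{-n/2}$ \cite{DS}.
\end{enumerate}
Let $\gamma=48^{-2}$, and let $c_1\le\gamma/1024$ be a small absolute constant, to be fixed in Step 1. Put
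\[
r=d/2,\qquad j=\lfloor a^2n\rfloor,\qquad k=\lfloor c_1j/d\rfloor,\qquad T=\{u\in\R^n:|u|=1,\ \|u\|_1^2\le2k\}.
\]
If $C_1$ is large in terms of $c_1$, then $k\ge d$, $j\ge a^2n/2$, $j-d-1\ge j/2$ and $k\gtrsim a^2n/d$. We prove rigidity with $\ell=\gamma k/4$. Let
\[
M=BA^{-1}=a^{-1}\Pi+\tfrac12\Pi^\perp U\Pi^\perp .
\]

\paragraph{Step 1: the choice of $U$.}
We find $U$ with $\|U\|_2\le1$ such that, for all $J\subset[n]$ with $|J|=j$ and all orthonormal $u_1,\dots,u_r\in T$,
\begin{equation}\label{eq:spread}
\sum_{i\in J}\sum_{l\in[r]}(M^\top u_l)_i^2\ge\frac{\gamma rj}n .
\end{equation}
Take $U=\Xi^\top/(3\sqrt n)$, with $\Xi$ an $n\times n$ standard Gaussian matrix. Fix $J$. Choose a $(j-d)\times n$ matrix $O_J$ whose rows are orthonormal, supported in $J$, and orthogonal to the columns of $E$. Then $\Xi_J=O_J\Xi$ is standard Gaussian, and
\begin{equation}\label{eq:restrict}
\sum_{i\in J}(M^\top u)_i^2\ge|O_JM^\top u|^2=\frac{|\Xi_J\Pi^\perp u|^2}{36n}.
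\end{equation}

For $u\in T$, \eqref{eq:flat} gives $|\Pi u|^2\le(2d/n)\|u\|_1^2\le4c_1$, so $|\Pi^\perp u|\ge1/2$. Let $T'=\{\Pi^\perp u/|\Pi^\perp u|:u\in T\}$. The symmetry of $T$ and Jensen's inequality give $\mathsf w(T')\le2\mathsf w(\Pi^\perp T)\le2\mathsf w(T)$. The function $x\mapsto x\log(en/x)$ increases on $(0,n]$, and both $\log d$ and $\log(2e/a^2)$ are at most $d$. Therefore, by (F2),
\[
\mathsf w(T')^2\lesssim k\log\frac{en}k\le\frac{c_1j}d\log\frac{2ed}{c_1a^2}\le c_1\Big(2+\log\frac1{c_1}\Big)j .
\]
Fix $c_1$ so small that $\mathsf w(T')\le\sqrt j/5$. Then (F1) yields
\[
\E\min_{u\in T}|\Xi_J\Pi^\perp u|\ge\tfrac12\big(\sqrt{j/2}-\sqrt j/5\big)\ge\sqrt j/4 .
\]

Let $\zeta_J$ be the minimum of $(\sum_l|\Xi_J\Pi^\perp u_l|^2)^{1/2}$ over orthonormal $u_1,\dots,u_r\in T$. The last display gives $\E\zeta_J\ge\sqrt{rj}/4$. Because the $u_l$ are orthonormal, $\zeta_J$ is a $1$-Lipschitz function of $\Xi_J$ in the Frobenius norm. By (F3) and the choice of $r$,
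\[
\PP\big(\zeta_J<\sqrt{rj}/8\big)\le e^{-rj/128}\le\big(a^2/(8e)\big)^j .
\]
There are at most $(en/j)^j\le(2e/a^2)^j$ sets $J$. So, with probability at least $1-4^{-j}-e^{-n/2}>0$, we have $\|U\|_2\le1$ and $\zeta_J\ge\sqrt{rj}/8$ for every $J$. Fix such a $U$. Then \eqref{eq:restrict} gives \eqref{eq:spread}.

\paragraph{Step 2: a consequence for arbitrary weights.}
Let $W_1,W_2$ be positive diagonal matrices, and put $P=W_1^{-1}$ and $R=W_2^{-1}$, with diagonal entries $P_i$ and $R_i$. Let $J_*$ index the $j$ largest $P_i$. Multiplying all weights by one constant does not change $Y_1$ or $Y_2$, so we may assume that
\begin{equation}\label{eq:scale}
\sum_{i\notin J_*}P_i=n .
\end{equation}
Put $S=MPM^\top$ and $Q=(S+R)^{-1}$. Since $G_0=A^\top(P^{-1}+M^\top R^{-1}M)A$,
\begin{equation}\label{eq:gain}
AY_2=(P^{-1}+M^\top R^{-1}M)^{-1}M^\top R^{-1}=PM^\top Q,\qquad BY_2=SQ .
\end{equation}
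Let $u_1,\dots,u_r\in T$ be orthonormal. By \eqref{eq:spread}, fewer than $j$ indices $i$ have $\sum_l(M^\top u_l)_i^2<\gamma r/n$. By \eqref{eq:scale}, the $P_i$ at the remaining indices sum to at least $n$. Hence
\begin{equation}\label{eq:RE}
\sum_{l\in[r]}u_l^\top Su_l=\sum_{i\in[n]}P_i\sum_{l\in[r]}(M^\top u_l)_i^2\ge\gamma r .
\end{equation}
We distinguish two cases, according to the size of $\tr(I+R)^{-1}$.

\paragraph{Step 3: if $\tr(I+R)^{-1}\ge k$, the leverage is large.}
The function
\[
\chi(D)=n-\tr(I+S^{1/2}DS^{1/2})^{-1}
\]
is increasing and concave on positive semidefinite matrices, and $\chi(R^{-1})=\tr(SQ)$. Every vector in $[0,1]^n$ with sum at least $k$ dominates a convex combination of indicators of $k$-element sets. Since $R^{-1}\succeq(I+R)^{-1}$, we obtain
\[
\tr(BY_2)\ge\min_{|\mathcal I|=k}\chi(\diag 1_{\mathcal I}).
\]
Here $\chi(\diag1_{\mathcal I})=\sum_i\lambda_i/(1+\lambda_i)$, where the $\lambda_i$ are the eigenvalues of the principal submatrix of $S$ indexed by $\mathcal I$. Unit vectors supported in $\mathcal I$ belong to $T$. So, by \eqref{eq:RE}, fewer than $r$ of these eigenvalues are below $\gamma$. As $k\ge2r$,
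\[
\tr(BY_2)\ge(k-r)\frac\gamma{1+\gamma}\ge\frac{\gamma k}4=\ell .
\]

\paragraph{Step 4: if $\tr(I+R)^{-1}<k$, half the eigenvalues of $E^\top QE$ are small.}
In this case the Cauchy--Schwarz inequality and \eqref{eq:flat} give, for every $z\in\R^n$,
\begin{equation}\label{eq:l1}
\|z\|_1^2\le k\,z^\top(I+R)z,\qquad|E^\top z|^2\le\frac{2dk}n\,z^\top(I+R)z .
\end{equation}
Put $\lambda=4dk/(\gamma n)$, so that $\lambda\le4c_1a^2/\gamma\le a^2/256$. We claim that $E^\top QE$ has fewer than $r$ eigenvalues that are at least $\lambda$.

Suppose not, and let $\theta$ range over the span of $r$ corresponding eigenvectors. The vectors $z=QE\theta$ form an $r$-dimensional space, on which
\[
|E^\top z|^2=\theta^\top(E^\top QE)^2\theta\ge\lambda\,\theta^\top E^\top QE\theta=\lambda\,z^\top(S+R)z .
\]
By \eqref{eq:l1}, $z^\top(S+R)z\le(\gamma/2)\,z^\top(I+R)z$ on this space. Each of its unit vectors therefore satisfies $z^\top Sz\le\gamma/2$ and $z^\top Rz\le1$, and so lies in $T$ by \eqref{eq:l1}. An orthonormal basis of the space now contradicts \eqref{eq:RE}. This proves the claim. Since $d=2r$, there is a matrix $O\in\R^{d\times r}$ with orthonormal columns such that
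\begin{equation}\label{eq:small}
\tr(O^\top E^\top QEO)\le r\lambda .
\end{equation}

\paragraph{Step 5: in the same case, the offset is amplified.}
Let $F=aY_1E$. We have $Y_1A+Y_2B=I$, $AE=aE$ and $BE=E$. Together with \eqref{eq:gain}, these identities give
\begin{equation}\label{eq:ident}
PM^\top QE=AY_2E=aE-AF .
\end{equation}
Write $E=E_0+E_1$, where $E_1$ keeps the rows of $E$ in $J_*$ and $E_0$ keeps the others. By \eqref{eq:flat} and \eqref{eq:scale},
\[
\|P^{1/2}E_0\|_F^2\le2d,\qquad\|E_1\|_F^2\le2a^2d,\qquad\|AE_0\|_F\le\|AE\|_F+\|E_1\|_F\le\tfrac52a\sqrt d .
\]
We estimate $\tau=\tr(O^\top E_0^\top PM^\top QEO)$ in two ways. Since $QSQ\preceq Q$, the Cauchy--Schwarz inequality and \eqref{eq:small} give
\[
\tau\le\|P^{1/2}E_0\|_F\,\|P^{1/2}M^\top QEO\|_F\le\sqrt{2d}\,\sqrt{r\lambda}\le\frac{ad}{16}.
\]
On the other hand, $E_0^\top E=I-E_1^\top E_1$. So \eqref{eq:ident} and $a\le1/4$ give
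\[
\tau\ge a\big(r-\|E_1\|_F^2\big)-\|AE_0\|_F\|F\|_F\ge\frac{3ad}8-\frac52a\sqrt d\,\|F\|_F .
\]
Comparing the two bounds yields $\|F\|_F\ge\sqrt d/8$. This is the second alternative in \eqref{eq:rigid}, and the proof is complete.

\section{Matching schemes and error bounds}

\subsection{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

On $\mathcal H=L^2_\mu(\Omega;\R^n)$, let $\|\psi\|_{\rm op}=\|\int\psi\psi^\top\dd\mu\|_2^{1/2}$. This is the norm of the operator $g\mapsto\int\psi g\dd\mu$ from $L^2_\mu$ to $\R^n$, and its dual is the nuclear norm $\|h\|_*=\tr(\int hh^\top\dd\mu)^{1/2}$. Since $\sigma\in L^2_\mu$, the expression
\[
\|\psi\|_\circ=\max\Big\{\frac{\|\psi\|_{\rm op}}{8\sqrt K},\ \frac{\int\sigma|\psi|\dd\mu}{8\sqrt{NL}}\Big\}
\]
is an equivalent norm on $\mathcal H$. Its unit ball is weakly compact, so the set $\{\int\psi v^\top\dd\mu:\|\psi\|_\circ\le1\}$ is compact and convex, and it contains $0$. Suppose that it does not contain $I$. Then some $\Lambda\in\R^{n\times n}$ satisfies
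\[
\tr\Lambda>1,\qquad\int\psi^\top\Lambda v\dd\mu\le\|\psi\|_\circ\quad(\psi\in\mathcal H).
\]
Embed $\mathcal H$ diagonally in the product of $(\mathcal H,\|\cdot\|_{\rm op})$ and $L^1_{\sigma\mu}(\Omega;\R^n)$, and extend this functional by the Hahn--Banach theorem. We obtain $h\in\mathcal H$ and $\tau\ge0$ such that
\begin{equation}\label{eq:dual}
|\Lambda v-h|\le\tau\sigma\quad\mu\text{-a.e.},\qquad8\sqrt K\,\|h\|_*+8\sqrt{NL}\,\tau\le1 .
\end{equation}
Take a singular value decomposition $h=\sum_ls_lq_lh_l$, with $s_l>0$, orthonormal $q_l\in\R^n$ and orthonormal $h_l\in L^2_\mu$. Then $\sum_ls_l=\|h\|_*$; the sum is empty if $h=0$. Fix pointwise representatives, and let $\Omega'$ be the set of full measure on which the first inequality in \eqref{eq:dual} holds.

Consider the random target
\[
f=\Big(\theta^\top v+\sum_l\xi_lh_l\Big)1_{\Omega'} .
\]
The coordinates of $(\theta,\xi)$ are independent, each with a density of the form $T^{-1}\cos^2(\pi u/(2T))$ on $[-T,T]$, whose Fisher information is $\pi^2/T^2$. We take $T=T_0$ for each $\theta_i$, and $T^2=Ns_l/(K\|h\|_*)$ for $\xi_l$. Then $\OPT\le\sum_l\xi_l^2\le N/K$. Write the output of the algorithm as $\wh f=\wh\theta^\top v$. By \eqref{eq:ball}, the triangle inequality and $K\ge1$,
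\begin{equation}\label{eq:thetaerr}
\big(\E|\wh\theta-\theta|^2\big)^{1/2}\le(1+\sqrt2)\sqrt N .
\end{equation}

We may assume that exactly $L$ evaluations $y_1,\dots,y_L$ are made. Given the algorithm's random seed, each point $x_i$ is a function of $y_1,\dots,y_{i-1}$, and $\wh\theta$ is a function of $y$. Let $\varpi$ be the joint density of $(\theta,\xi,y)$ given the seed, and put
\[
Z=\Lambda\nabla_\theta\log\varpi-\sum_ls_lq_l\,\partial_{\xi_l}\log\varpi .
\]
The likelihood contributes to $Z$ the sum
\[
\sum_{i\in[L]}\frac{y_i-f(x_i)}{\sigma^2(x_i)}\,(\Lambda v-h)(x_i)\,1_{\Omega'}(x_i).
\]
Given $(\theta,\xi)$ and the seed, its terms are martingale differences with second moments at most $\tau^2$. The prior contributes a combination of independent centered scores, which depends only on $(\theta,\xi)$. Hence
\begin{equation}\label{eq:score}
\E|Z|^2\le L\tau^2+\frac{\pi^2K\|h\|_*^2}N+\frac{\pi^2\|\Lambda\|_F^2}{T_0^2}.
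\end{equation}
The density $\varpi$ vanishes on the boundary of the parameter box. Integrating by parts in $(\theta,\xi)$, with $y$ and the seed fixed, gives $\E[(\wh\theta-\theta)^\top Z]=\tr\Lambda$; Fubini's theorem applies by \eqref{eq:thetaerr} and \eqref{eq:score}. Apply the Cauchy--Schwarz inequality and let $T_0\to\infty$. Since $(1+\sqrt2)\pi<8$, \eqref{eq:dual} yields
\[
\tr\Lambda\le(1+\sqrt2)\big(\sqrt{NL}\,\tau+\pi\sqrt K\,\|h\|_*\big)\le1 .
\]
This contradiction proves the lemma.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Put $K_0=64K$. Since $0<\omega\le t$, the matrix $G$ is finite and positive definite. Both $p$ and $\rho$ are probability densities with respect to $\mu$.

\paragraph{The population Gram matrix.}
From $p\ge\sigma|\psi|/(2\int\sigma|\psi|\dd\mu)$ and \eqref{eq:psi}, we get $\int s|\psi|^2\dd\mu\le K_0$. Let $\Psi_\beta=\int s^\beta\psi\psi^\top\dd\mu$, so that $\Psi_0\preceq K_0I$ and $\tr\Psi_1\le K_0$. The $i$th column of $\Psi_{1/2}$ is the image of $\sqrt s\,\psi_i$ under the operator $g\mapsto\int\psi g\dd\mu$, whose squared norm is at most $K_0$. Therefore
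\[
\|\Psi_{1/2}\|_F^2\le K_0\int s|\psi|^2\dd\mu\le K_0^2 .
\]
Expanding $\int\omega^{-1}(\psi-\omega G^{-1}v)(\psi-\omega G^{-1}v)^\top\dd\mu\succeq0$ and using $\int\psi v^\top\dd\mu=I$ gives
\[
G^{-1}\preceq\int\omega^{-1}\psi\psi^\top\dd\mu=t^{-1}\Psi_0+\Psi_\beta .
\]
Consequently $\|G^{-1}\|_2\le2K_0$ for both values of $\beta$, and
\begin{equation}\label{eq:Ginv}
\tr G^{-1}\le K_0(1+n/t)\quad(\beta=1),\qquad\|G^{-1}\|_F\le K_0(1+\sqrt n/t)\quad(\beta=1/2).
\end{equation}

\paragraph{The sample and the budget.}
The matrix Chernoff bound \cite[Theorem 1.1]{Tro} implies the following. If a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $u$, has expectation $I$, then each of the events $\{\lambda_{\min}\le1/2\}$ and $\{\lambda_{\max}\ge2\}$ has probability at most $ne^{-1/(8u)}$. This applies to $G^{-1/2}\wh GG^{-1/2}$ and to $\int vv^\top\dd\wh\mu$ with $u=2n/m$. So each of the first two conditions in \eqref{eq:event} fails with probability at most $1/8$.

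For $g\ge0$, a single draw satisfies $\E\int g\dd\wh\mu\le\int g\dd\mu$. By Markov's inequality, the third condition fails with probability at most $1/4$. A draw is thus accepted with probability at least $1/2$, and the accepted draw satisfies
\begin{equation}\label{eq:cond}
\E\int g\dd\wh\mu\le2\int g\dd\mu\qquad(g\ge0).
\end{equation}
The number of evaluations is at most $m+(L/8)\int p\dd\wh\mu\le L$. Also $\wh G^{-1}\preceq2G^{-1}$, so the spectral norm, trace and Frobenius norm of $\wh G^{-1}$ are at most twice those of $G^{-1}$.

\paragraph{The bias.}
Write $\wh f=\wh\alpha^\top v$, $f^*=(\alpha^*)^\top v$ and $h=f-f^*$. Given the points, the mean of $\wh\alpha-\alpha^*$ is $z=\wh G^{-1}\int\omega vh\dd\wh\mu$. The function $z^\top v$ is the orthogonal projection of $h$ onto $V_n$ in $L^2_{\omega\wh\mu}$. Hence
\[
|z|^2\le\|\wh G^{-1}\|_2\,z^\top\wh Gz\le4K_0\int\omega h^2\dd\wh\mu\le4K_0t\int h^2\dd\wh\mu .
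\]
By \eqref{eq:cond}, $\E|z|^2\le8K_0t\cdot\OPT$.

\paragraph{The variance.}
The variance of $\bar y_i$ is $\sigma^2(x_i)/L_i\le16Ns(x_i)/(K\lambda_i)$. Given the points, it follows that
\[
\Cov[\wh\alpha]\preceq\frac{16N}K\,\wh G^{-1}\Big(\int\omega^2s\,vv^\top\dd\wh\mu\Big)\wh G^{-1}.
\]
If $\beta=1$, then $\omega s\le1$, so the middle factor is at most $\wh G$. By \eqref{eq:Ginv},
\[
\tr\Cov[\wh\alpha]\le\frac{16N}K\tr\wh G^{-1}\lesssim(1+n/t)N .
\]
If $\beta=1/2$, then $\omega^2s\le1$, so the middle factor is at most $2I$ by \eqref{eq:event}. By \eqref{eq:Ginv},
\[
\tr\Cov[\wh\alpha]\le\frac{32N}K\|\wh G^{-1}\|_F^2\lesssim K(1+n/t^2)N .
\]
The theorem follows from $\E\|\wh f-f\|^2=\OPT+\E|z|^2+\E\tr\Cov[\wh\alpha]$, where the covariance is conditional on the points.

\end{document}
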